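# How Wrong the Weights Can Be: Federated Learning beyond the Small-Error Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse-probability weighting corrects selection bias in federated learning only as accurately as the inclusion probabilities are known. Morishita (2026) bounds the resulting error floor by $O(\epsilon^2G^2/\mu)$ for relative weight error $\epsilon$, provided that $\chi:=\epsilon^2LB^2/\mu$ is below a small constant. We determine how far any algorithm can relax this condition under the same assumptions on the losses. Given exact client gradients, the floor remains attainable for every $\epsilon\le1/2$, but at exponential cost. With identifiable clients and a fixed weight error, $e^{\Theta(\chi)}$ rounds are necessary and sufficient. With anonymous clients and a weight error that changes between rounds, the answer is $e^{\Theta(\chi\log\chi)}$. Both statements hold up to polynomial factors in $LB^2/\mu$ and logarithmic factors in the accuracy, and neither involves the dimension or the number of clients. In polynomially many rounds, the condition can therefore be relaxed by a factor of order $\log\kappa$ in the first model and $\log\kappa/\log\log\kappa$ in the second, and no further, where $\kappa=L/\mu$.

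## 1 Introduction

A federated learning (FL) server wants a model for a target population, but hears only from clients that enroll and then participate. It can compensate by weighting each update by an inverse inclusion probability. Because these probabilities are estimated, some weight error remains.

Morishita (2026) analyzes this error for the FedIPW algorithm. The client losses are $L$-smooth and need not be convex, their population average is $\mu$-strongly convex, and two constants $G$ and $B$ bound gradient heterogeneity. That paper obtains a bias floor of order $\epsilon^2G^2/\mu$ and shows that this order is sharp for misspecified weighted objectives. Its formal theorem, however, requires

$$
\epsilon^2\le c_{\rm abs}\,\frac{\mu}{LB^2}.\tag{1}
$$

Thus worse conditioning demands more accurate propensities. The sharpness result does not tell us whether (1) is needed by the proof, by FedIPW, or by every method. We settle this question with three results.

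1. **Exponential lower bound.** Every algorithm needs $e^{\Omega(\chi)}$ rounds to reduce the initial error by a factor of five. This holds even when $G=0$, the weight error never changes, and the server sees each client's exact gradient.

2. **Matching dimension-free upper bound.** Gradient descent with randomly drifting client weights, restarted $e^{O(\chi)}$ times, reaches the floor without condition (1).

3. **A larger exponent for anonymous participation.** If reports cannot be linked across rounds and the weight error can vary, the optimal exponent is $\Theta(\chi\log\chi)$.

## 2 Related Work

**Unknown participation.** Wang and Ji (2024) estimate aggregation weights from participation histories, and Xiang et al. (2026) treat non-stationary availability. Such corrections use repeated contact with the clients that define the objective. They do not reveal how many non-enrolled clients an enrolled client represents.

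**Erroneous oracles and borrowed tools.** Hiding a minimizer in a small region is a classical source of exponential lower bounds (Nemirovski and Yudin, 1983). Singer and Vondrák (2015) and Risteski and Li (2016) prove hardness for convex optimization with perturbed function values. In our problem every client answer is exact, and only the mixture weights are uncertain. The weight perturbation in our first construction is that of Paninski (2008).

Our algorithms repeat a random trial and test the outcome, as RANSAC does (Fischler and Bolles, 1981). One analysis uses the Widrow–Hoff potential (Cesa-Bianchi et al., 1996) and the idea of guessing an online learner's feedback (Ben-David et al., 2009). The other uses the standard weighted-average analysis of SGD (Stich, 2019).

**Breakdown conditions and closest work.** Condition (1) keeps the gradient bias below a fraction of the gradient norm, up to an additive term. This is the usual hypothesis for biased SGD (Ajalloeian and Stich, 2020). For Byzantine clients, Allouah et al. (2023) establish a heterogeneity-dependent breakdown point beyond which no algorithm succeeds. Multiplicative weight error behaves differently: past the threshold in Morishita (2026), the problem stays solvable and its cost grows exponentially. We know of no earlier result that identifies this cost.

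## 3 Problem Formulation and Failure of Weighted Aggregation

There are $N$ client types. Type $i$ has loss $f_i$ and an unknown share $w_i>0$ of the target population. Write

$$
F=\sum_iw_if_i,\qquad \Delta(\theta)=F(\theta)-F(\theta^\star),\qquad h_0=\Delta(0),
$$

where $\theta^\star$ minimizes $F$. We use the loss assumptions of Morishita (2026, Appendix D), with identical clients grouped into types.

**Assumption 3.1 (Losses).** Each $f_i$ is $L$-smooth, $F$ is $\mu$-strongly convex, and for some $G\ge0$ and $B\ge1$,

$$
\sum_iw_i\|\nabla f_i(\theta)\|^2\le Z(\theta):=G^2+2LB^2\Delta(\theta)\qquad\text{for all }\theta .
$$

**Assumption 3.2 (Weight error).** After selection and inverse-probability weighting, type $i$ has normalized weight $q_i=\rho_iw_i/\sum_j\rho_jw_j$, where $|\rho_i-1|\le\epsilon\le1/2$.

Here $\rho_i$ is the ratio of the true inclusion probability to the estimated one. Set

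$$
\kappa=L/\mu,\qquad M=\kappa B^2,\qquad \chi=\epsilon^2M .
$$

Condition (1) reads $\chi\le c_{\rm abs}$. Little is lost by restricting to $B^2\le\kappa$, since smoothness already gives the heterogeneity bound with $2G^2$ and $2\kappa$ in place of $G^2$ and $B^2$.

**Two observation models.** In each round, a possibly randomized server broadcasts one point $\theta$. It knows $L,\mu,B,G,\epsilon$ and an upper bound on $h_0$. Its computation and final output are unrestricted.

- In the *persistent model*, $q$ is fixed and known. The server receives $f_i(\theta)$ and $\nabla f_i(\theta)$ for every $i$, labeled by $i$. This describes enrollment error with a fully available enrolled pool.
- In the *anonymous model*, the server receives only the distribution of $(f_i(\theta),\nabla f_i(\theta))$ under $i\sim q$. Subject to Assumption 3.2, $q$ may depend on the round, the history and the broadcast point. This describes participation error in large cohorts whose reports cannot be linked.

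The analysis of FedIPW likewise lets the inclusion probabilities depend on the history.

**Weighted averages alone are insufficient.** Suppose $\chi\ge4$ and $B^2\le\kappa$. Take two types with equal shares and

$$
f_\pm(\theta)=\frac\mu2\Big(1\pm\frac1\epsilon\Big)(\theta-a)^2,\qquad \rho_\pm=1\mp\epsilon .
$$

Since $1+1/\epsilon\le\sqrt M\le\kappa$, Assumption 3.1 holds with $G=0$. Yet $\sum_iq_if_i\equiv0$ for every $a$. A server that sees only this weighted average, such as FedIPW with one local step in the large-cohort limit, never learns anything about $a$. Going beyond (1) requires more than the average.

## 4 Round Complexity under Enrollment Error

Throughout, $c,C,\chi_0$ denote positive universal constants.

**Theorem 4.1 (Lower bound, persistent model).** Let $\chi\ge\chi_0$, $B^2\le\kappa$ and $h_0>0$. For every algorithm using at most $e^{c\chi}$ rounds, there is an instance with $G=0$, initial gap $h_0$, dimension at most $\chi$ and $N\le2\chi$ on which its output satisfies

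$$
P\big(\Delta(\hat\theta)\ge h_0/5\big)\ge1-e^{-c\chi}.
$$

Because $G=0$, the bias floor on these instances is zero. Local steps do not avoid the bound: a round in which each client takes $K$ local steps can be simulated by $NK\le2\chi K$ of our rounds.

The proof, in Appendix B, shows that the uncertainty in the shares can conceal a direction in $\Theta(\chi)$ dimensions. It is natural to expect a worse instance in higher dimension, or with losses whose uncertain directions change along the trajectory. The next theorem rules this out.

For the upper bounds, assume $G>0$ and $\chi\ge1$. Both can be arranged by increasing $G$ or $B$. Put

$$
\Lambda=1+\log\big(1+2LB^2h_0/G^2\big),
$$

using the known upper bound in place of $h_0$ if necessary.

**Theorem 4.2 (Upper bound, persistent model).** For $\delta\in(0,1/2]$, there is an algorithm that uses at most $e^{C\chi}\kappa\Lambda\log(1/\delta)$ rounds and, with probability at least $1-\delta$, returns $\hat\theta$ with

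$$
\Delta(\hat\theta)\le221\,\frac{\epsilon^2G^2}{\mu}.
$$

**The algorithm.** In either model the server can compute

$$
\Phi(\theta)=\Big\|\sum_iq_i\nabla f_i(\theta)\Big\|+4\epsilon\Big(\sum_iq_i\|\nabla f_i(\theta)\|^2\Big)^{1/2}.
$$

This quantity is an upper bound on $\|\nabla F(\theta)\|$, so a small value certifies a good point.

Let $A_t$ be the matrix with columns $\sqrt{q_i}\,\nabla f_i(\theta_t)$. Let $\bar A_t=A_t/\|A_t\|_{\rm F}$, with $\bar A_t=0$ if $A_t=0$. One trial starts from $\theta_0=0$ and $x_0=(\sqrt{q_i})_i$, and runs for $T=\lceil\max\{768\chi,4\kappa\Lambda\}\rceil$ rounds:

$$
\theta_{t+1}=\theta_t-\frac1LA_tx_t,\qquad
x_{t+1}=x_t+\frac{4\epsilon}{\sqrt T}\,\bar A_t^\top z_t,\qquad z_t\sim\mathcal N(0,I).\tag{2}
$$

The server runs independent trials and returns the broadcast point with the smallest $\Phi$.

The weights in (2) receive no information about $w$. Nevertheless, with probability $e^{-O(\chi)}$ they track $w$ well enough on average over the whole trial. This probability bound does not decay with $T$. Appendix C gives the proof.

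## 5 Round Complexity under Anonymous Participation

Update (2) maintains one weight per client, which an anonymous server cannot do. The anonymous model is in fact strictly harder.

**Theorem 5.1 (Lower bound, anonymous model).** Let $\chi\ge\chi_0$, $B^2\le\sqrt\kappa$ and $h_0>0$. For every algorithm using at most $\chi^{c\chi}$ rounds, there is an instance with $G=0$, initial gap $h_0$ and dimension $O(\chi\log\chi)$ on which

$$
P\big(\Delta(\hat\theta)\ge h_0/5\big)\ge1-e^{-c\chi}.
$$

The construction in Appendix D puts the minimizer at a leaf of a tree of nested balls. The tree has branching factor $e^{\Omega(\chi)}$ and depth $\Theta(\log\chi)$. At any broadcast point, at most two levels need a constant fraction of the permitted weight error, so the same allowance is reused along the tree. A wrong branch looks like the right one all the way to its leaves.

**Theorem 5.2 (Upper bound, anonymous model).** Let $J=\lceil\Lambda+\log M\rceil+1$ and $\delta\in(0,1/2]$. There is an algorithm that uses at most $(2\chi)^{C\chi}MJ\log(J/\delta)$ rounds and, with probability at least $1-\delta$, returns $\hat\theta$ with

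$$
\Delta(\hat\theta)\le5000\,\frac{\epsilon^2G^2}{\mu}.
$$

The algorithm restarts SGD from the best certified point. It is stated and analyzed in Appendix E. Together, the four theorems give the best possible version of (1).

**Corollary 5.3 (Optimal small-error condition).** Let $\kappa\to\infty$ with $B^2\le\sqrt\kappa$. The floor $O(\epsilon^2G^2/\mu)$ is attainable with probability $2/3$ in $\kappa^{O(1)}$ rounds, on all instances with $\Lambda\le\kappa$, if and only if

$$
\epsilon^2=O\Big(\frac{\mu}{LB^2}\log\kappa\Big)\ \ \text{(persistent)},\qquad
\epsilon^2=O\Big(\frac{\mu}{LB^2}\cdot\frac{\log\kappa}{\log\log\kappa}\Big)\ \ \text{(anonymous)}.
$$

*Proof.* Sufficiency follows from Theorems 4.2 and 5.2. For necessity, the hard instances satisfy Assumption 3.1 for every $G>0$. Choose $G$ so that the claimed floor equals $h_0/10$. Then $\Lambda=O(\log\chi)$, and Theorems 4.1 and 5.1 apply. ∎

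## 6 Discussion

Condition (1) is necessary up to a constant for a server that sees only weighted averages. Individual reports remove that obstruction, but polynomially many rounds buy at most a logarithmic relaxation. Beyond that range, better propensity estimates reduce the worst-case number of rounds exponentially, as well as lowering the floor.

The results have three limitations. First, the lower bounds use nonconvex client losses, which Assumption 3.1 permits. Second, the upper bounds assume exact reports and have large constants, so they identify the exponent without giving practical methods. Third, the extra logarithm in Theorem 5.1 uses one evaluation point per round and weights that respond to that point. We do not know whether it persists for anonymous clients with fixed weights.

## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
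- Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot and G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. *NeurIPS*, 2023.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- N. Cesa-Bianchi, P. M. Long and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.
- M. A. Fischler and R. C. Bolles. Random sample consensus. *Communications of the ACM*, 1981.
- G. Morishita. Who trains matters: Federated learning under enrollment and participation selection biases. arXiv:2604.26604, 2026.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Information Theory*, 2008.
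- A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.
- Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.
- S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
- S. Wang and M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. *ICLR*, 2024.
- M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong and L. Su. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. arXiv:2609.04763, 2026.

## Appendix A: Toolbox

The value of $C$ may change between lines.

**(T1) Certificate.** Assumption 3.2 gives $|w_i/q_i-1|\le2\epsilon/(1-\epsilon)\le4\epsilon$ and $q_i\le3w_i$. By Cauchy–Schwarz,

$$
\Big\|\sum_iq_i\nabla f_i-\nabla F\Big\|^2\le16\epsilon^2\sum_iq_i\|\nabla f_i\|^2\le48\epsilon^2Z .
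$$

Consequently,

$$
\|\nabla F\|\le\Phi\le\|\nabla F\|+14\epsilon\sqrt Z .
$$

Strong convexity gives $\Delta\le\|\nabla F\|^2/(2\mu)$ and $\|\theta-\theta^\star\|\le\|\nabla F\|/\mu$. In particular, $\Delta\le\Phi^2/(2\mu)$ and $Z\le G^2+M\|\nabla F\|^2$.

**(T2) Inexact descent.** For every vector $g$, smoothness of $F$ gives

$$
Z(\theta-g/L)\le Z(\theta)-B^2\|\nabla F(\theta)\|^2+B^2\|g-\nabla F(\theta)\|^2 .
$$

**(T3) Change of measure.** If $\tilde P(\mathcal E)\ge1/2$, then $P(\mathcal E)\ge\frac14\exp(-2\,\mathrm{KL}(\tilde P\|P))$. Indeed, data processing gives $\mathrm{KL}(\tilde P\|P)\ge\tilde P(\mathcal E)\log(1/P(\mathcal E))-\log2$.

**(T4) Cutoffs.** Fix a smooth radial profile. It gives functions $\beta_r$ with values in $[0,1]$, equal to $1$ on $\{\|y\|\le r/2\}$ and to $0$ on $\{\|y\|\ge r\}$. In every dimension, $\|\nabla\beta_r\|\le C/r$ and $\|\nabla^2\beta_r\|_{\rm op}\le C/r^2$.

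**(T5) Normalization.** In the lower bounds we take $\mu=1$ and $L=\kappa$. Replacing each $f_i(\theta)$ by $\mu D^2f_i(\theta/D)$ then gives any $\mu$ and $h_0$. If $F$ is $1$-strongly convex and $\|\nabla f_i(\theta)\|\le\sqrt M\|\theta-\theta^\star\|$ for all $i$ and $\theta$, then the heterogeneity bound holds with $G=0$.

## Appendix B: Proof of Theorem 4.1

**Step 1: Shares.** Let $d=\lfloor c_1\chi\rfloor$ for a small universal $c_1$, and fix $a\in\{\pm d^{-1/2}\}^d$. Index the $2d$ types by the vectors

$$
\xi=\sigma\,\frac{2\sqrt d}{\epsilon}\,e_j,\qquad \sigma\in\{\pm1\},\quad 1\le j\le d .
$$

Let $q$ be uniform, and set $w_\xi=\frac1{2d}\big(1+\frac\epsilon2\sigma\operatorname{sign}a_j\big)$. Then $|q_\xi/w_\xi-1|\le\epsilon$, so Assumption 3.2 holds. Also $\sum_\xi w_\xi\,\xi=a$.

**Step 2: Losses.** Define

$$
f_\xi(\theta)=\tfrac12\|\theta\|^2-\langle a,\theta\rangle-\big(1-\beta_{1/2}(\theta-a)\big)\langle\xi-a,\theta\rangle .
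$$

The last term has mean zero under $w$. Hence $\theta^\star=a$, $\Delta(\theta)=\frac12\|\theta-a\|^2$ and $h_0=1/2$.

Wherever the cutoff varies, $\|\theta\|\le3/2$. By (T4), $f_\xi$ is therefore $(C\sqrt d/\epsilon)$-smooth. Choose $c_1$ so that $C\sqrt d/\epsilon\le\sqrt M$, which is at most $\kappa$. Since $\nabla f_\xi(a)=0$, (T5) gives Assumption 3.1 with $G=0$.

**Step 3: Indistinguishability.** Outside the closed ball of radius $1/2$ around $a$,

$$
f_\xi(\theta)=\tfrac12\|\theta\|^2-\langle\xi,\theta\rangle,
$$

which does not depend on $a$. Fix the algorithm's random seed and run it for $R$ rounds on these reference losses. This gives $R$ broadcast points and one output, none depending on $a$.

Now draw $a$ uniformly. If $\|\theta-a\|\le1/2$, then $\theta\ne0$ and $\langle a,\theta/\|\theta\|\rangle\ge\sqrt3/2$. For fixed $\theta$, Hoeffding's inequality bounds the probability of this event by $e^{-3d/8}$.

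With probability at least $1-(R+1)e^{-3d/8}$, all $R+1$ points miss the ball. The true run then equals the reference run, and its output has $\Delta\ge1/8$. Averaging over seeds and fixing the worst $a$ proves the theorem for small enough $c$ and large enough $\chi_0$. ∎

## Appendix C: Proof of Theorem 4.2

Put $x^\star=(w_i/\sqrt{q_i})_i$, so that $A_tx^\star=\nabla F(\theta_t)$. Define

$$
e_t=x^\star-x_t,\qquad \nu_t=\|\bar A_te_t\|^2,\qquad \alpha=\frac{4\epsilon}{\sqrt T},\qquad \lambda=\frac{768\chi}{T}\le1 .
$$

By (T1), $\|e_0\|^2=\sum_iq_i(w_i/q_i-1)^2\le16\epsilon^2$.

**Step 1: A law under which the weights learn.** Let $P$ be the law of a trial. Under a second law $\tilde P$, give $z_t$ the conditional distribution $\mathcal N\big((\lambda/\alpha)\bar A_te_t,I\big)$. Then

$$
e_{t+1}=(I-\lambda\bar A_t^\top\bar A_t)e_t-\alpha\bar A_t^\top z_t',
$$

where $z_t'$ is a fresh standard Gaussian. Since $\|\bar A_t\|_{\rm op}\le\|\bar A_t\|_{\rm F}\le1$ and $\lambda\le1$,

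$$
\tilde E\|e_{t+1}\|^2\le\tilde E\|e_t\|^2-\lambda\tilde E\nu_t+\alpha^2 .
$$

Summing gives $\tilde E\sum_{t<T}\nu_t\le32\epsilon^2/\lambda$. By Markov's inequality, the event $\mathcal E=\{\sum_{t<T}\nu_t\le64\epsilon^2/\lambda\}$ has $\tilde P(\mathcal E)\ge1/2$.

**Step 2: Cost of the change of law.** The chain rule gives

$$
\mathrm{KL}(\tilde P\|P)=\frac{\lambda^2}{2\alpha^2}\,\tilde E\sum_{t<T}\nu_t\le\lambda T=768\chi .
$$

By (T3), $P(\mathcal E)\ge\frac14e^{-1536\chi}$.

**Step 3: A certified point on $\mathcal E$.** Write $Z_t=Z(\theta_t)$. The gradient error satisfies

$$
\|A_tx_t-\nabla F(\theta_t)\|^2=\nu_t\|A_t\|_{\rm F}^2\le3\nu_tZ_t .
$$

Suppose that $\|\nabla F(\theta_t)\|^2>G^2/M$ for every $t<T$. Then (T1) gives $Z_t\le2M\|\nabla F(\theta_t)\|^2$, and (T2) gives

$$
Z_{t+1}\le\Big(1-\frac1{2\kappa}+3B^2\nu_t\Big)Z_t .
$$

On $\mathcal E$ we have $3B^2\sum_t\nu_t\le T/(4\kappa)$. Therefore $Z_T\le Z_0e^{-T/(4\kappa)}\le Z_0e^{-\Lambda}<G^2$, which contradicts the definition of $Z$.

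Some broadcast point thus has $\|\nabla F\|^2\le G^2/M\le\epsilon^2G^2$ and $Z\le2G^2$. By (T1), its certificate is at most $(1+14\sqrt2)\epsilon G\le21\epsilon G$.

**Step 4: Repetition.** Among $\lceil4e^{1536\chi}\log(1/\delta)\rceil$ trials, $\mathcal E$ occurs at least once with probability at least $1-\delta$. The returned point then has $\Phi\le21\epsilon G$, so $\Delta\le221\epsilon^2G^2/\mu$. ∎

## Appendix D: Proof of Theorem 5.1

Let $d=\lfloor c_1\chi\rfloor$, with $c_1$ chosen in Step 4. No constant $C$ below depends on $c_1$. Greedy selection and Hoeffding's inequality give a code $\mathcal C\subset\{\pm d^{-1/2}\}^d$ with $|\mathcal C|\ge\frac12e^{d/200}$ and $|\langle a,a'\rangle|\le1/10$ for distinct codewords.

**Step 1: A potential that reveals nothing near wrong codewords.** Let $\mathcal K\subset\mathbb R^d$ be the ball of radius $0.8$ about the origin, and let $\mathcal K_a=\operatorname{conv}(\mathcal K\cup\{a\})$. For a universal constant $K_0$, set

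$$
\begin{aligned}
b(z)&=\sum_{a'\in\mathcal C}\beta_{1/10}(z-a'),\\
\psi(z)&=\tfrac12\|z\|^2+\tfrac{K_0}2\operatorname{dist}(z,\mathcal K)^2,\\
u_a(z)&=\tfrac{K_0}2\big[\operatorname{dist}(z,\mathcal K_a)^2-\operatorname{dist}(z,\mathcal K)^2\big]-\beta_{1/10}(z-a)\langle a,z\rangle,\\
\phi_a(z)&=\psi(z)-(1-b(z))\langle a,z\rangle+u_a(z).
\end{aligned}
$$

The function $u_a$ is supported in

$$
\Gamma_a=\{z:\|z\|\ge0.8,\ \langle a,z\rangle\ge0.8\|z\|\}.
$$

To see this, take $z\notin\Gamma_a$. Either $z\in\mathcal K$, or $\mathcal K_a$ lies in the half-space $\{y:\langle y,z\rangle\le0.8\|z\|\}$. In both cases the two distances agree. The cutoff term is also supported in $\Gamma_a$.

The sets $\Gamma_a$ are disjoint, because $\|a+a'\|\le\sqrt{2.2}<1.6$. For a closed convex set, the gradient of half the squared distance is the identity minus the projection. Hence $\nabla u_a$ is bounded by $C$ and is $C$-Lipschitz.

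We claim that $\phi_a-\frac12\|z\|^2$ is convex. It suffices to check this locally.

- Away from the closed balls of radius $0.1$ around the codewords $a'\ne a$, it equals the convex function $\frac{K_0}2\operatorname{dist}(z,\mathcal K_a)^2-\langle a,z\rangle$.
- Within distance $0.15$ of such an $a'$, we have $z\notin\Gamma_a$, and it equals $\frac{K_0}2(\|z\|-0.8)^2-(1-b(z))\langle a,z\rangle$. The first Hessian is at least $K_0(1-0.8/\|z\|)I\succeq(K_0/17)I$. The second is bounded independently of $K_0$.

A large $K_0$ proves the claim. Thus $\phi_a$ is $1$-strongly convex and $C$-smooth. Direct substitution gives $\nabla\phi_a(a)=0$ and $\phi_a(0)-\phi_a(a)=1/2$.

**Step 2: The objective and the tree.** Put $r_t=100^{1-t}$. Let $H$ be the largest integer with $r_H\ge\chi^{-1/6}$, so $H=\Theta(\log\chi)$. Write $\theta=(\theta^{(1)},\dots,\theta^{(H)})$ with blocks in $\mathbb R^d$, and put $z_t=\theta^{(t)}/r_t$. For a hidden sequence $\mathbf a=(a_1,\dots,a_H)\in\mathcal C^H$, define

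$$
F(\theta)=\sum_tr_t^2\phi_{a_t}(z_t).
$$

This function is $1$-strongly convex and $C$-smooth. Its minimizer is $\theta^\star=(r_ta_t)_t$, and $h_0=\frac12\sum_tr_t^2<5/8$. It decomposes as

$$
F=\Psi-\langle\theta^\star,m\rangle+\sum_tU_{t,a_t},\tag{3}
$$

where the following functions do not depend on $\mathbf a$:

$$
\Psi=\sum_tr_t^2\psi(z_t),\qquad U_{t,a}=r_t^2u_a(z_t),\qquad m(\theta)=\big((1-b(z_t))\theta^{(t)}\big)_t .
$$

Let $\mathcal L_s$ consist of all points $(r_1a_1',\dots,r_sa_s',0,\dots,0)$ with $a_t'\in\mathcal C$. These points are more than $r_s$ apart. Put $D_s(\theta)=\operatorname{dist}(\theta,\mathcal L_s)$. If $D_s\le r_s/20$, then:

- **(a)** the first $s$ blocks of $m$ vanish, and $\|m\|\le r_s/20$;
- **(b)** for $s\ge2$, we have $D_{s-1}\le1.05r_s<r_{s-1}/40$.

Define

$$
\omega_0=1,\qquad \omega_s(\theta)=\sum_{\ell\in\mathcal L_s}\beta_{r_s/20}(\theta-\ell),\qquad \tau_s=\omega_{s-1}-\omega_s\quad(1\le s\le H).
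$$

Call level $s$ *active* at $\theta$ if $\theta$ lies in the closed support of $\tau_s$. By (b), an active level has $D_s\ge r_s/40$ and, if $s\ge2$, also $D_{s-1}\le r_{s-1}/20$. Applying (b) repeatedly shows that at most two levels are active at any point. Since $D_s(\theta^\star)\le r_s/99$,

$$
\|\theta-\theta^\star\|\ge r_s/100\qquad\text{whenever }s\text{ is active}.\tag{4}
$$

**Step 3: The clients.** Put $\epsilon'=\epsilon/10$. A client type is a value of the variables $(\xi_s)_{s\le H}$ and $(\zeta_{t,a})_{t\le H,\,a\in\mathcal C}$. Each variable has a reference law that does not depend on $\mathbf a$, and a target law.

- Let $S_s=\sum_{t\ge s}r_t\le2r_s$. Under the reference law, choose a block $t\ge s$ with probability $r_t/S_s$, a uniform coordinate $j$, and a uniform sign $\sigma$. Set $\xi_s=\sigma(S_s\sqrt d/\epsilon')e_{t,j}$. The target law multiplies this probability by $1+\epsilon'\sigma\operatorname{sign}a_{t,j}$. The target mean of $\xi_s$ is $\theta^\star_{\ge s}$, the vector $\theta^\star$ with its first $s-1$ blocks set to zero.
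- Under the reference law, $\zeta_{t,a}$ is uniform on $\{\pm H/\epsilon'\}$. Its target law is the same unless $a=a_t$, in which case the two probabilities are $\frac12(1\pm\epsilon'/H)$. Its target mean is $\mathbf 1\{a=a_t\}$.

Let $w$ be the product of the target laws. With $\beta^\star(\theta)=\beta_{r_H/20}(\theta-\theta^\star)$, define the loss $f$ of a type by

$$
f^0=\Psi-\sum_s\tau_s\langle\xi_s,m\rangle+\sum_{t,a}\zeta_{t,a}U_{t,a},\qquad f=F+(1-\beta^\star)(f^0-F).
$$

By (a), $\tau_s\langle\theta^\star_{\ge s},m\rangle=\tau_s\langle\theta^\star,m\rangle$ and $\omega_Hm=0$. Since $\sum_s\tau_s=1-\omega_H$, equation (3) gives $E_wf^0=F$. Hence $E_wf=F$.

**Step 4: Smoothness and heterogeneity.** Since $m=0$ on the support of $\beta^\star$, we can write $f=F-X+(1-\beta^\star)Y$, where

$$
X=\sum_s\tau_s\langle v_s,m\rangle,\qquad v_s=\xi_s-\theta^\star_{\ge s},\qquad
Y=\sum_{t,a}\big(\zeta_{t,a}-\mathbf 1\{a=a_t\}\big)U_{t,a}.
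$$

*The term $X$.* We have $\|v_s\|\le C\sqrt d\,r_s/\epsilon$. The function $\langle v_s,m\rangle$ has gradient norm at most $C\|v_s\|$ and Hessian norm at most $C\|v_s\|/r_H$. The first two derivatives of $\tau_s$ are bounded by $C/r_s$ and $C/r_s^2$. Wherever they are nonzero, (a) gives $\|m\|\le5r_s$.

By the product rule, $\tau_s\langle v_s,m\rangle$ has gradient norm at most $C\|v_s\|$ and Hessian norm at most $C\|v_s\|/r_H$. Summing over the at most two active levels and using (4),

$$
\|\nabla X(\theta)\|\le\frac{C\sqrt d}{\epsilon}\|\theta-\theta^\star\|,\qquad \|\nabla^2X\|_{\rm op}\le\frac{C\sqrt d}{\epsilon r_H}.
$$

*The term $Y$.* Within each block the functions $U_{t,a}$ have disjoint supports. Thus $\nabla Y$ is bounded by $CH/\epsilon$ and is $(CH/\epsilon)$-Lipschitz. Since $Y(0)=0$, we also have $|Y|\le CH/\epsilon$ on the support of $\beta^\star$.

It follows that $(1-\beta^\star)Y$ is $CH/(\epsilon r_H^2)$-smooth, and it vanishes near $\theta^\star$. Once $\chi_0$ is large relative to $1/c_1$, we have $H/r_H^2\le H\chi^{1/3}\le\sqrt d$.

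Adding the three terms, every client satisfies

$$
\|\nabla f(\theta)\|\le\frac{C\sqrt d}{\epsilon}\|\theta-\theta^\star\|,\qquad \operatorname{Lip}(\nabla f)\le\frac{C\sqrt d}{\epsilon}\,\chi^{1/6}.
$$

Choose $c_1$ so that $C\sqrt d/\epsilon\le\sqrt M$. Then (T5) gives the heterogeneity bound with $G=0$. The smoothness constant is at most $M^{2/3}$, which is at most $\kappa$ because $B^2\le\sqrt\kappa$.

**Step 5: The participation weights.** When $\theta$ is broadcast, let $q$ be the product law in which every $\zeta_{t,a}$ and each active $\xi_s$ has its reference law. The remaining variables keep their target laws.

The ratio $w/q$ is a product of at most two factors $1\pm\epsilon'$ and $H$ factors $1\pm\epsilon'/H$. It lies in $[1-3\epsilon',e^{3\epsilon'}]$. Hence $|q/w-1|\le\epsilon$, and Assumption 3.2 holds.

**Step 6: Indistinguishability.** Suppose $\|\theta-\theta^\star\|>r_H/20$. Near $\theta$ we have $f=f^0$, which involves only the variables $\zeta_{t,a}$ and the active $\xi_s$. Under $q$ these have their reference laws. The reported distribution therefore does not depend on $\mathbf a$.

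Fix the algorithm's seed, run it for $R$ rounds on these reference reports, and draw $\mathbf a$ uniformly. The balls of radius $r_H/20$ around the leaves are disjoint. The true run therefore differs from the reference run with probability at most $R|\mathcal C|^{-H}$.

The first block of the reference output is within $1/2$ of at most one codeword. So, with probability at least $1-R|\mathcal C|^{-H}-|\mathcal C|^{-1}$, the true output has $\|\hat\theta-\theta^\star\|\ge1/2$, and hence $\Delta\ge1/8\ge h_0/5$. Finally, $\log|\mathcal C|=\Omega(\chi)$ and $H=\Omega(\log\chi)$. Averaging over seeds and fixing the worst $\mathbf a$ completes the proof. ∎

## Appendix E: Proof of Theorem 5.2

Each broadcast point is stored with the value of $\Phi$ computed in its round. The bounds in (T1) hold whichever admissible $q$ was used. The algorithm first broadcasts $0$ and then runs $J$ stages. Each stage starts from the stored point $\theta_0$ with the smallest certificate $\Phi_0$ and repeats the following trial.

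1. Run $T=\lceil4M\log(136\sqrt\chi)\rceil$ steps of SGD with step size $\eta=1/(2LB^2)$, drawing one gradient from the reported distribution in each round.
2. Let $\bar\theta$ be the average of $\theta_0,\dots,\theta_{T-1}$ with weights proportional to $\gamma^{T-1-t}$, where $\gamma=1-1/(2M)$.
3. From $\bar\theta$, run $\lceil\kappa\rceil$ rounds of $\theta\leftarrow\theta-\frac1L\sum_iq_i\nabla f_i(\theta)$.

All probabilities below are conditional on the history before the trial.

**Step 1: SGD under the target shares.** Let $P$ be the law of the SGD run, and let $\tilde P$ be its law when each sampled type is drawn from $w$ instead of $q$. Each step contributes at most $\sum_iq_i(w_i/q_i-1)^2\le16\epsilon^2$ to the divergence. Hence

$$
\mathrm{KL}(\tilde P\|P)\le16\epsilon^2T\le C\chi\log(2\chi).
$$

Under $\tilde P$, strong convexity and Assumption 3.1 give

$$
\tilde E\|\theta_{t+1}-\theta^\star\|^2\le\gamma\,\tilde E\|\theta_t-\theta^\star\|^2-\eta\,\tilde E\Delta(\theta_t)+\eta^2G^2 .
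$$

Multiply by $\gamma^{T-1-t}$ and sum over $t$. These weights sum to $2M(1-\gamma^T)\ge M$, and $\|\theta_0-\theta^\star\|\le\Phi_0/\mu$. By convexity, $\bar Z:=Z(\bar\theta)$ satisfies

$$
\tilde E\bar Z\le2G^2+4Me^{-T/(2M)}\Phi_0^2 .
$$

By Markov's inequality and the choice of $T$, with $\tilde P$-probability at least $1/2$,

$$
\epsilon\sqrt{\bar Z}\le2\epsilon G+\sqrt{8\chi}\,e^{-T/(4M)}\Phi_0\le2\epsilon G+\Phi_0/48 .\tag{5}
$$

By (T3), event (5) has $P$-probability at least $(2\chi)^{-C\chi}$.

**Step 2: Obtaining a certificate.** Consider the last part of the trial. If $Z(\theta)\le\bar Z$ and $\|\nabla F(\theta)\|>10\epsilon\sqrt{\bar Z}$, then (T1) and (T2) show that the next step reduces $Z$ by at least

$$
52B^2\epsilon^2\bar Z\ge52\bar Z/\kappa .
$$

Since $Z>0$, this cannot happen in all $\lceil\kappa\rceil$ rounds. Some broadcast point therefore has $Z\le\bar Z$ and $\|\nabla F\|\le10\epsilon\sqrt{\bar Z}$. On event (5), its certificate satisfies

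$$
\Phi\le24\epsilon\sqrt{\bar Z}\le48\epsilon G+\Phi_0/2 .\tag{6}
$$

**Step 3: Combining the stages.** With $\lceil(2\chi)^{C\chi}\log(J/\delta)\rceil$ trials per stage, every stage achieves (6) with probability at least $1-\delta$ overall.

Jensen's inequality gives $\|\nabla F\|^2\le Z$, and $\chi\ge1$ gives $\epsilon\sqrt M\ge1$. The first certificate is therefore at most $8\sqrt{Z(0)}\le8\sqrt M\,e^{\Lambda/2}\epsilon G$. After $J$ stages, the smallest certificate is at most

$$
96\epsilon G+2^{-J}\cdot8\sqrt M\,e^{\Lambda/2}\epsilon G\le100\epsilon G .
$$

By (T1), the corresponding point has $\Delta\le5000\epsilon^2G^2/\mu$. Each trial takes $O(M\log(2\chi))$ rounds, which gives the stated total. ∎
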